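\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{How Many Endogenous Regressors Can Two-Stage Least Squares Handle?\\
A Sharp Threshold for Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a second-stage Lasso can perform when the first stage may be any function of the regressors and instruments. The model is a Gaussian triangular system with well-conditioned covariance matrices, $n$ observations, noise level $\sigma$, and a $k_2$-sparse coefficient vector of norm at most $B$, where $k_2\ge2$ and $k_2\log\max(p,n)$ is small relative to $n$. The answer depends on $\pe=\sum_{j=1}^p(1-R_j)$, where the $R_j$ are the canonical correlations between regressors and instruments. If $\pe\le(1-\delta)n$, a projection built with knowledge of the first-stage distribution gives $l_2$-error of order $\sigma\sqrt{k_2\log n/n}$ for every $B$, even when $p>n$. If $\pe\ge(1+\delta)n$, the worst-case $l_2$-error is at least of order $\min\{\sigma,B\sqrt{k_2/n}\}$. This holds for every tuning rule and every first stage whose Gram matrix has largest eigenvalue comparable to its average eigenvalue. When $p/n$ is large or the design is isotropic, it holds for all first stages, provided the loss also counts the error in the fitted values. Under the same conditions, $l_1$-penalized GMM with outcome-free weights is inconsistent. The barrier belongs to least squares: an estimator that uses the population fitted values as instruments is not subject to it.
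\end{abstract}

\section{Introduction}

The subject of this paper is the range of dimensions in which least squares can be made to correct for endogeneity. The main equation and the first-stage equations are
\begin{align}
y_i&=\mathbf x_i^T\beta^*+\epsilon_i,\label{main}\\
\mathbf x_i&=\mathbf x_i^*+\eta_i,\qquad \mathbf x_i^*=\Pi^{*T}\mathbf z_i,\qquad i=1,\dots,n.\label{first}
\end{align}
There are $p$ regressors and $d$ instruments, and $\beta^*$ has at most $k_2$ non-zero entries. Write $\Sigma_X=\Sigma_{X^*}+\Sigma_\eta$ for the corresponding covariance matrices. The following assumption is maintained throughout.

\head{Assumption 1.1}: The vectors $(\mathbf z_i,\eta_i,\epsilon_i)$ are i.i.d.\ centered Gaussian, and $\mathbf z_i$ is independent of $(\eta_i,\epsilon_i)$. The eigenvalues of $\Sigma_{X^*}$ and $\Sigma_\eta$ lie in $[1/\kappa,\kappa]$.

\medskip
Zhu (2013, 2018) studies the natural high-dimensional form of two-stage least squares (2SLS): fit each regressor by the Lasso, then run a second Lasso of $y$ on the fitted matrix $\hat X$. Lin, Feng and Li (2015) and Gold, Lederer and Tao (2020) develop the approach further. The error bounds in these papers depend on the size of $\beta^*$. Classical 2SLS has no such feature, because its estimation error does not involve $\beta^*$ at all. Zhu (2013) suggests that a first stage which treats the $p$ equations jointly could improve the bounds. She also asks how regularized 2SLS compares with regularized GMM.

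I address both questions by optimizing over all first stages that do not use $y$. The first stage may be nonlinear or randomized, may be arbitrarily hard to compute, and may be told $\Pi^*$. Its power turns out to be governed by
\begin{equation}\label{pe}
\pe=\sum_{j=1}^p(1-R_j),
\end{equation}
where $R_1^2,\dots,R_p^2$ are the eigenvalues of $\Sigma_X^{-1}\Sigma_{X^*}$. I call $\pe$ the \emph{effective number of endogenous regressors}.

When $\pe/n$ stays below one, there is a projection $P$ for which the Lasso on $\hat X=PX$ has error of order $\sigma\sqrt{k_2\log n/n}$, whatever the size of $\beta^*$. This can happen with $p$ many times larger than $n$, where the usual projection on the instruments is the identity. The construction uses population quantities. I also give a data-driven weighted version, whose bound involves the $l_1$-norm of the regression coefficient of $\epsilon_i$ on $\eta_i$ in place of $|\beta^*|_1$.

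When $\pe/n$ stays above one, the worst-case error over $|\beta^*|_2\le B$ is at least of order $\min\{\sigma,B\sqrt{k_2/n}\}$. For the $l_2$-loss, I prove this under a condition on the scaling of $\hat X^T\hat X$. For large $p/n$ or isotropic designs, I prove it for every first stage under a loss that also counts the error in the fitted values. In this sense, and up to a factor $\sqrt{\log p}$ when $B\ge\sigma$, no first stage improves on the better of two naive choices: plugging in $X^*$, or ignoring endogeneity. Penalized GMM with outcome-free weights does worse under the same conditions. It is inconsistent even with two bounded non-zero coefficients.

Several earlier lines of work are related. The bias of particular estimators with many instruments is classical (Bekker, 1994), as is its removal by the jackknife (Angrist, Imbens and Krueger, 1999). Caner (2009) introduced Lasso-type GMM. Gautier and Tsybakov (2011) and Belloni, Hansen and Newey (2022) constrain the sample moments in the $l_\infty$-norm, and Fan and Liao (2014) let the moments depend on the support of the coefficient vector. These last three methods lie outside the class studied here. In errors-in-variables regression, a factor $|\beta^*|_2$ is unavoidable for every estimator (Belloni, Rosenbaum and Tsybakov, 2017). In model (\ref{main})--(\ref{first}) that factor is avoidable, so an information-theoretic argument cannot produce it. I know of no earlier lower bound that covers all first stages, and of no earlier use of (\ref{pe}).

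Two ideas come from outside this literature. Projections of Gaussian data can look atypical when dimension and sample size are comparable (Bickel, Kur and Nadler, 2018), and Montanari and Zhou (2022) limit this effect with the inequality of Gordon (1985). Lemma 6.2 below uses the inequality in the same way. Transforming the sample before running the Lasso was proposed by \'Cevid, B\"uhlmann and Meinshausen (2020) for dense confounding without instruments.

Section 2 defines the class of estimators and Section 3 states the results. Section 4 evaluates the threshold numerically, and Section 5 concludes. Section 6 contains the proofs.

\section{Background, notation and definitions}

\textbf{Notation}. The matrices $X$, $X^*$, $\bet$ and $Z$ stack the $n$ observations as rows. Vector norms are $|\cdot|_q$, and $J(v)$ is the support of $v$. For a matrix $A$, the spectral, Frobenius and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$ and $|A|_\infty$, and $\sym A=(A+A^T)/2$. For $G\succeq0$, put $|h|_G=(h^TGh)^{1/2}$.

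Fix $\delta\in(0,1)$ and $K\ge1$. Positive constants $c,C,C_0$ depend only on $(\kappa,\delta,K)$, and $c,C$ may change between occurrences. Terms $o(1)$ vanish as $n\to\infty$, uniformly over the designs and parameters allowed in the statement. Assumption 1.1 keeps every $R_j$ away from $0$ and $1$, so $cp\le\pe\le p$. A design is \emph{isotropic} if $\Sigma_{X^*}$ and $\Sigma_\eta$ are multiples of the identity.

\head{Definition 1} (Quadratic criteria): A \emph{quadratic criterion} consists of a symmetric $p\times p$ matrix $G$ and an $n\times p$ matrix $W$, both measurable functions of $(Z,X)$ and of random numbers independent of the data. These functions may depend on the law of $(\mathbf z_i,\mathbf x_i)$ and on $k_2$, $B$ and $\sigma$. The criterion is \emph{convex} if $G\succeq0$. A \emph{Lasso solution} is any minimizer of
\begin{equation}\label{lasso}
\tfrac12\beta^TG\beta-\beta^TW^Ty+\lambda|\beta|_1
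\end{equation}
for some $\lambda\ge0$.

\medskip
There are two leading cases. A \emph{two-stage criterion} is $|y-\hat X\beta|_2^2/(2n)$ for some matrix $\hat X$, so that $G=\hat X^T\hat X/n$ and $W=\hat X/n$. A \emph{residual criterion} is $(y-X\beta)^TA(y-X\beta)/(2n)$ with $A\succeq0$, so that $W=AX/n$ and $G=W^TX$. GMM with a weight matrix that does not use $y$ is a residual criterion.

\head{Definition 2} (Parameter space): The law of $(\mathbf z_i,\mathbf x_i)$ is held fixed. The set $\Theta(k_2,B,\sigma)$ contains all $\beta^*$ with $|J(\beta^*)|\le k_2$ and $0<|\beta^*|_2\le B$, together with all errors
\[
\epsilon_i=\eta_i^T\alpha+\xi_i,\qquad \operatorname{var}(\epsilon_i)\le\sigma^2,
\]
where $\xi_i$ is centered normal, possibly zero, and independent of $(\mathbf z_i,\eta_i)$.

\head{Definition 3} (Scaling and loss): The matrix $G$ is \emph{well scaled} if $0<\|G\|_2\le K\tr(G)/p$. With $h=\hat\beta-\beta^*$, the \emph{extended loss} is
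\[
\mathcal L(\hat\beta)=\max\left\{|h|_2,\ \frac{|\beta^*|_2}{|\beta^*|_G}\,|h|_G\right\},
\]
with $\mathcal L=\infty$ if $|\beta^*|_G=0$.

\head{Remarks}\\
For a two-stage criterion, the second entry of $\mathcal L$ is the error in the fitted values, expressed in the units of $\beta^*$. Suppose that all $k_2\times k_2$ principal submatrices of $G$ have eigenvalues in $[1/K,K]$. Splitting $h$ into blocks of $k_2$ decreasing entries then gives $\mathcal L\le K(|h|_2+|h|_1/\sqrt{k_2})$. Hence $|h|_2\le\mathcal L\le5K|h|_2$ on the cone
\[
\mathbb C=\{h:|h|_1\le4\sqrt{k_2}\,|h|_2\},
\]
which contains the Lasso error under the usual choice of $\lambda$. I say that a symmetric matrix $\Gamma$ satisfies the \emph{restricted eigenvalue (RE) condition} if $h^T\Gamma h\ge c|h|_2^2$ on $\mathbb C$.

\section{The limits of high-dimensional 2SLS estimation}

The following heuristic motivates the results. The gradient of the quadratic part of (\ref{lasso}) at $\beta^*$ is $-(W^TX-G)\beta^*-W^T\epsilon$. Removing the first term leads to a residual criterion. Removing the bias in the second then requires a matrix $A\succeq0$ for which $X^TA\bet$ has no systematic part. Such a matrix can be found when $\pe<n$. When $\pe>n$, there is a fixed matrix $T$ such that $\tr(X^TA\bet T)>0$ for every non-zero $A\succeq0$.

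\subsection{Above the threshold}

Put
\[
\rho=\min\left\{\sigma,\ B\sqrt{k_2/n}\right\}.
\]

\head{Theorem 3.1} (Lower bound for all first stages): Suppose $\pe\ge(1+\delta)n$, $n\ge C$ and $2\le k_2\le cn$. For every convex quadratic criterion, there is a parameter in $\Theta(k_2,B,\sigma)$ under which the following event has probability at most $1-c$:
\begin{itemize}
\item[(a)] $G$ is well scaled, and some Lasso solution satisfies $|\hat\beta-\beta^*|_2\le c\rho$.
\end{itemize}
If in addition $p\ge C_0n$ or the design is isotropic, the same is true of each of the following events:
\begin{itemize}
\item[(b)] some Lasso solution satisfies $\mathcal L(\hat\beta)\le c\rho$;
\item[(c)] $G$ has positive diagonal, and some Lasso solution satisfies both $J(\hat\beta)\subseteq J(\beta^*)$ and $|\hat\beta-\beta^*|_2\le c\min\{\sigma,B/\sqrt n\}$.
\end{itemize}
For a residual criterion, each of the three error bounds can be replaced by $c\min\{\sigma,B\}$.

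\medskip
Section 6.2 proves this theorem.

The events refer to the whole regularization path, so $\lambda$ may be chosen by cross-validation or with knowledge of $\beta^*$. The bound holds for each fixed design, including one in which every regressor has a single known instrument. Part (c) concerns variable selection. It says that a two-stage Lasso cannot reliably be both free of false positives and accurate beyond the stated level.

The next proposition shows that $\rho$ is the right order, up to $\sqrt{\log p}$, when $B\ge\sigma$. It also shows that the same information can be put to better use. Its proof is standard, and the estimator in part (c) is of the type introduced by Gautier and Tsybakov (2011).

\head{Proposition 3.2} (Benchmarks): Suppose $p\ge n\ge Ck_2\log p$. With suitable $\lambda$, the following hold over $\Theta(k_2,B,\sigma)$ with probability $1-o(1)$.
\begin{itemize}
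\item[(a)] The two-stage Lasso with $\hat X=X^*$ satisfies $\mathcal L\le C(\sigma+B)\sqrt{k_2\log p/n}$.
\item[(b)] The two-stage Lasso with $\hat X=X$ satisfies $\mathcal L\le C\sigma$.
\item[(c)] Any minimizer of $|\beta|_1$ subject to $|X^{*T}(y-X\beta)/n|_\infty\le\lambda$ has $l_2$-error at most $C\sigma\sqrt{k_2\log p/n}$.
\end{itemize}

The difference matters even for bounded coefficients. The parameters used to prove Theorem 3.1(a) and (b) satisfy $|\beta^*|_\infty\le2B/\sqrt{k_2}$. With $\sigma=1$ and $|\beta^*|_\infty\le1$, the lower bound is therefore $c\min\{1,k_2/\sqrt n\}$. Any two-stage Lasso covered by those parts needs $n\gg k_2^2$ observations, while $n\gg k_2\log p$ suffices in Proposition 3.2(c).

One might hope to escape by changing the penalty or by giving up convexity. The next theorem considers a second stage that is told the true support and applies no shrinkage. It uses the conditions
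\begin{equation}\label{reg}
\bar\omega:=\tr(G)/p>0,\qquad \max_{|J|=k_2}\|G_{JJ}\|_2\le K\bar\omega,\qquad \|W\|_F\le K\bar\omega\sqrt{p/n}.
\end{equation}
For a two-stage criterion, the last condition reduces to $\bar\omega\ge K^{-2}$, which says that the fitted values do not degenerate.

\head{Theorem 3.3} (Known support): Suppose $p\ge C_0n$, $n\ge C$ and $2\le k_2\le n$. For every quadratic criterion, convex or not, there is a parameter in $\Theta(k_2,B,\sigma)$ under which the following event has probability at most $1-c$: condition (\ref{reg}) holds, and some $\tilde\beta$ supported on $J=J(\beta^*)$ satisfies $G_{JJ}\tilde\beta_J=W_J^Ty$ and $|\tilde\beta-\beta^*|_2\le c\rho$.

\medskip
Section 6.4 gives the proof. The bound passes to any second stage that agrees with least squares on the true support with probability tending to one uniformly. Such agreement is the usual goal of post-Lasso and of folded-concave penalties.

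\subsection{Below the threshold}

Here $p\le Cn$. Write $s_n=\sqrt{\log n/n}$.

\head{Theorem 3.4} (A projection that removes endogeneity): Suppose $\pe\le(1-\delta)n$ and $k_2\le cn/\log n$. There is an orthogonal projection $P$ on $\mathbb R^n$, constructed from $(X,X^*,\Sigma_{X^*},\Sigma_\eta)$ and independent random numbers, with the following property. Let $\hat X=PX$ and $\lambda=C\sigma s_n$. Over $\Theta(k_2,\infty,\sigma)$, with probability $1-o(1)$, we have $0<\|G\|_2\le C\tr(G)/p$ and every minimizer of (\ref{lasso}) satisfies
\[
|\hat\beta-\beta^*|_2\le\mathcal L(\hat\beta)\le C\sigma\sqrt{\frac{k_2\log n}{n}}.
\]
The constants depend only on $(\kappa,\delta)$.

\medskip
Section 6.5 gives the construction. Combining this result with Theorem 3.1(a) at $B=\sigma\sqrt n$ yields the threshold.

\head{Corollary 3.5} (Sharp threshold): Fix $\kappa$ and $\sigma$. Consider designs with $\pe/n\to\varrho\in[0,\infty)$ and $2\le k_2=o(n/\log n)$. Call a two-stage Lasso \emph{valid} if it is $l_2$-consistent uniformly over $\Theta(k_2,\infty,\sigma)$ and, for some fixed $K$, its matrix $G$ is well scaled with probability tending to one. A valid two-stage Lasso exists if $\varrho<1$, and none exists if $\varrho>1$.

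\medskip
The population quantities can be avoided by using a residual criterion. Let $\tilde X$ be any fit computed from $(Z,X)$ whose columns satisfy $\max_j|\tilde X_j-X_j^*|_2\le r_n\sqrt n$ with probability $1-o(1)$. For example, Lasso fits of $k_1$-sparse first stages with well-conditioned instruments give $r_n$ of order $\sqrt{k_1\log\max(d,n)/n}$. Solve the semidefinite program
\begin{equation}\label{sdp}
\hat A\in\arg\min\left\{|X^TA(X-\tilde X)|_\infty:\ aI\preceq A\preceq I\right\}.
\end{equation}

\head{Theorem 3.6} (A data-driven version): Under the conditions of Theorem 3.4, there is $a_0=a_0(\kappa,\delta)>0$ such that the following holds for each fixed $a\in(0,a_0]$, with constants that may also depend on $a$. If
\[
\lambda\ge C\{\sigma s_n+|\alpha|_1(s_n+r_n)\},
\]
then with probability $1-o(1)$ the Lasso based on the residual criterion with weight $\hat A$ satisfies $|\hat\beta-\beta^*|_2\le C\sqrt{k_2}\,\lambda$.

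\medskip
Section 6.6 gives the proof. This bound does not involve $\beta^*$, and (\ref{sdp}) does not require the canonical correlations.

\section{Numerical illustration}

This section evaluates (\ref{pe}); it does not report simulations. In an isotropic design with first-stage coefficient of determination $R^2$, the threshold is $p/n=1/(1-R)$.

\begin{center}
Table 4.1: Critical ratio of regressors to observations\\[3pt]
\begin{tabular}{c|ccccc}
$R^2$&0.01&0.10&0.25&0.50&0.90\\\hline
$p/n$&1.11&1.46&2.00&3.41&19.5
\end{tabular}
\end{center}

The baseline experiment of Zhu (2013) has $n=47$, $p=50$, $\Sigma_{X^*}=4I$ and $\Sigma_\eta=0.16I$, so $\pe\approx0.97$. Her experiment with $\Sigma_\eta=I$ has $\pe\approx5.3$. Both designs lie well below the threshold although $p>n$. They would reach $\pe=n$ at about $2420$ and $445$ regressors, respectively.

\section{Conclusion and extensions}

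In well-conditioned Gaussian designs, a well-scaled two-stage Lasso can be consistent uniformly in $\beta^*$ when $\sum_j(1-R_j)$ is asymptotically below $n$, and cannot when it is above. Beyond that point, better first-stage estimation does not remove the dependence on the size of $\beta^*$. Several questions remain open.

\head{\emph{Other designs}}. The proofs use Gaussian comparison and rotation invariance. I do not know whether the constant survives for other distributions, or what happens when $\pe/n\to1$.

\head{\emph{Other criteria}}. The lower bounds do not cover weights that depend on $y$, as in two-step GMM. They also do not bound the $l_2$-error alone for badly scaled criteria whose solutions contain false positives.

\head{\emph{Dense endogeneity}}. Theorem 3.4 allows any $\alpha$ in the parameter space, whereas Theorem 3.6 is useful only when $|\alpha|_1$ is moderate. A data-driven method without this restriction would be of practical interest.

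\section{Appendix: Proofs}

Choose an invertible $U$ with $U^T\Sigma_XU=I$ and $U^T\Sigma_{X^*}U=\operatorname{diag}(R_j^2)$. Its singular values lie in $[c,C]$. With $S_j=(1-R_j^2)^{1/2}$, each observation can be written as
\begin{equation}\label{canon}
(U^T\mathbf x)_j=R_j\zeta_j+S_j\nu_j,\qquad (U^T\eta)_j=S_j\nu_j.
\end{equation}
The $2p$ variables $\zeta_j,\nu_j$ are independent standard normal, and the $\zeta_j$ are functions of $\mathbf z$. For $R\in(0,1)$ and $S=(1-R^2)^{1/2}$, the quadratic form $(\zeta,\nu)\mapsto tS\nu(R\zeta+S\nu)$ has matrix
\[
\Lambda(t,R)=t\begin{pmatrix}0&RS/2\\RS/2&S^2\end{pmatrix}.
\]
Define $t(R)=2/\{R(1+R)\}$ and $T=U\operatorname{diag}\{t(R_j)\}U^T$. Then $\|T\|_2\le C$.

\subsection{Lemmas 6.1--6.3}

\textbf{Lemma 6.1}: If $I+\Lambda(t,R)\succ0$, then $2-\tr\{I+\Lambda(t,R)\}^{-1}\le1-R$. At $t=t(R)$, the matrix $I+\Lambda(t,R)$ is positive definite and equality holds.

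\head{Proof}. The matrix $I+\Lambda$ has trace $2+tS^2$ and determinant $1+tS^2-t^2R^2S^2/4$. Therefore
\[
\tr(I+\Lambda)-(1+R)\det(I+\Lambda)=(1-R)\{1-tR(1+R)/2\}^2.
\]
For a $2\times2$ matrix, the trace of the inverse is the trace divided by the determinant. This proves the inequality. At $t(R)$ the square vanishes, the trace is $2/R$, and the determinant is $2/\{R(1+R)\}$. $\square$

\head{Lemma 6.2}: If $\pe\ge(1+\delta)n$, there is a constant $c_1>0$ such that $\sym(\bet TX^T)\succeq c_1pI_n$ with probability at least $1-Ce^{-cp}$.

\head{Proof}. Let $\Xi$ be the standard Gaussian $n\times2p$ matrix that collects the variables in (\ref{canon}). Let $\Lambda$ be block diagonal with blocks $\Lambda(t(R_j),R_j)$. For $u\in\mathbb R^n$ and $w=\Xi^Tu$, we have $u^T\bet TX^Tu=w^T\Lambda w$. Choose $c_1$ so that $\pe-n\ge4c_1p$, and set
\[
\mathcal C=\{w:\ w^T\Lambda w\le c_1p,\ |w|_2\le4\sqrt p\}.
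\]
Let $g\in\mathbb R^{2p}$ and $g'\in\mathbb R^n$ be independent standard Gaussian vectors. Apply the Gaussian min-max inequality (Gordon, 1985; see also Thrampoulidis, Oymak and Hassibi, 2015) to $\min_{|u|_2=1,\,w\in\mathcal C}\max_{|v|_2=1}v^T(\Xi^Tu-w)$. The inequality does not require convexity. It gives, for every $s$,
\begin{equation}\label{gordon}
\mathbb P\Big\{\min_{|u|_2=1}\dist(\Xi^Tu,\mathcal C)<s\Big\}\le2\,\mathbb P\{\dist(g,\mathcal C)-|g'|_2\le s\}.
\end{equation}
Since $I+\Lambda\succ0$, every $w$ satisfies
\[
w^T\Lambda w+|w-g|_2^2\ge g^T\{I-(I+\Lambda)^{-1}\}g.
\]
By Lemma 6.1, the matrix on the right has trace $\pe$ and spectral norm at most one. Bernstein's inequality shows that, with probability at least $1-Ce^{-cp}$, the right side is at least $\pe-c_1p$ and $|g'|_2^2\le n+c_1p$. On this event $\dist(g,\mathcal C)^2\ge n+2c_1p$. Take $2s=\sqrt{n+2c_1p}-\sqrt{n+c_1p}$ in (\ref{gordon}). With probability at least $1-Ce^{-cp}$, no unit vector $u$ has $\Xi^Tu\in\mathcal C$. As $\|\Xi\|_2\le4\sqrt p$ with probability at least $1-e^{-p/2}$, the claim follows. $\square$

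\medskip
The next lemma expresses the first-stage errors, within the sample, as a linear function of the regressors with a positive orientation. It tolerates the deletion of a small, data-dependent set of directions.

\head{Lemma 6.3}: Suppose $\pe\ge(1+\delta)n$, and fix an orthonormal basis of $\mathbb R^p$. There are constants $\gamma,\theta_0>0$ such that the following holds with probability at least $1-Ce^{-cp}$. Whenever the columns $v_j$ of $V$ consist of all but $q\le\theta_0p$ of the basis vectors, there is a square matrix $N$ with
\begin{equation}\label{cert}
\bet TV=XV(\gamma I+N),\qquad \|N\|_2\le C,\qquad |N_{j\cdot}|_2\le C\,\frac{|Xv_j|_2+|\bet Tv_j|_2}{\sqrt p}\quad\text{for all }j.
\end{equation}
Moreover, $\sym N$ has at most $2q$ negative eigenvalues. It has none if $p\ge C_0n$ or the design is isotropic.

\head{Proof}. There are at most $e^{\theta'p}$ choices of $V$, where $\theta'=\theta_0\log(e/\theta_0)$. Let $V_\perp$ hold the omitted vectors. Note that $p\ge(1+\delta)n$. The singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt m\pm(\sqrt n+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). For small $\theta_0$, a union bound therefore gives, for all $V$ simultaneously,
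\[
\|X\|_2+\|\bet T\|_2\le C\sqrt p,\qquad XVV^TX^T\succeq cpI,\qquad \|XV_\perp\|_2+\|\bet TV_\perp\|_2\le C\big(\sqrt n+\sqrt{\theta'p}\big).
\]
The constants in this display do not depend on $\theta_0$. Now write
\[
\sym(\bet TVV^TX^T)=\sym(\bet TX^T)-\sym(\bet TV_\perp V_\perp^TX^T).
\]
The last matrix has rank at most $2q$ and norm at most $C(n+\theta'p)$. By Lemma 6.2, all but $2q$ eigenvalues of the left side are at least $c_2p$, for a constant $c_2\in(0,c_1/2]$. All of them are if $p\ge C_0n$ and $\theta_0$ is small. In the isotropic case, $(XV,\bet V)$ is itself an isotropic design with effective number at least $(1+\delta/2)n$. Lemma 6.2 and a union bound over $V$ then give the same conclusion.

Choose the constant $\gamma$ so that $\gamma\|X\|_2^2\le c_2p$ on this event. Put $F=XV$, $Y=\bet TV-\gamma F$ and $F^+=F^T(FF^T)^{-1}$, and define
\[
N=F^+Y-(I-F^+F)(F^+Y)^T.
\]
Direct multiplication gives $FN=Y$ and $\sym N=F^+\sym(YF^T)F^{+T}$. This proves the identity in (\ref{cert}) and the claims about eigenvalues. The norm bound follows from $\|F^+\|_2\le C/\sqrt p$ and $\|Y\|_2\le C\sqrt p$. Finally, row $j$ of $F^+$ has norm at most $C|Xv_j|_2/p$, and row $j$ of $Y^T$ has norm at most $|\bet Tv_j|_2+\gamma|Xv_j|_2$. Applying these bounds to the three terms of $N$ gives the row bound. $\square$

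\subsection{Theorem 3.1}

The proof runs one first stage against many outcomes and adds up the resulting optimality conditions. Let $\tau$ be the error bound in the event under consideration. We may assume $\tau\le B/8$. For (a) and (b), let $k$ be the largest power of two not exceeding $k_2$. For (c), let $k=2$. Put $E=W^TX-G$.

\head{Step 1: Test problems}. Divide the coordinates into blocks of size $k$, leaving fewer than $k$ over. In each block take a Hadamard basis, with entries $\pm k^{-1/2}$, and group its vectors into pairs $(v,v')$. Each pair spans a \emph{plane}, which contains the unit vectors
\[
b_1=\frac{2v+v'}{\sqrt5},\qquad b_2=\frac{2v-v'}{\sqrt5},\qquad b_3=\frac{v+2v'}{\sqrt5},\qquad b_4=\frac{-v+2v'}{\sqrt5}.
\]
The vectors $b_1,b_2$ have the sign pattern of $v$, and $b_3,b_4$ have that of $v'$. All their non-zero entries have modulus at least $(5k)^{-1/2}$. Also, $b_1$ is orthogonal to $b_4$, and
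\begin{equation}\label{rel}
b_1=\tfrac54b_3-\tfrac34b_4,\quad b_2=\tfrac34b_3-\tfrac54b_4,\quad b_3=\tfrac54b_1-\tfrac34b_2,\quad b_4=\tfrac34b_1-\tfrac54b_2.
\end{equation}
Let $\sigma'$ be a small constant multiple of $\sigma$. To each plane attach the eight problems
\[
\beta^*=Bb_i,\qquad \epsilon=\pm\sigma'\bet Tb_i,\qquad i=1,\dots,4.
\]
They belong to $\Theta(k_2,B,\sigma)$. All of them can be realized on one probability space with the same $(Z,X,G,W)$.

\head{Step 2: Good planes}. Suppose, for a contradiction, that the event has probability above $1-\vartheta$ in every test problem. Call a plane \emph{good} if the event occurs in all eight of its problems and $|Xb_i|_2+|\bet Tb_i|_2\le C\sqrt n$ for $i=1,4$. Each plane fails to be good with probability at most $8\vartheta+4e^{-n}$.

Fix a constant $\theta\le\theta_0$, to be chosen below. Let the columns of $V$ be the vectors $b_1,b_4$ of the good planes. If $\vartheta$ and $k_2/n$ are small and $n$ is large, Markov's inequality shows that $V$ has at least $(1-\theta)p$ columns with probability at least $1/2$. Fix a realization on which this holds together with Lemma 6.3, applied to the basis formed by all the $b_1,b_4$ and the leftover coordinate vectors. In each problem of a good plane, select a solution that witnesses the event.

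Give each good plane a weight $\omega$. In case (a), let $\omega=2\|G\|_2$. In cases (b) and (c), let $\omega=|v|_G^2+|v'|_G^2$. Every unit vector $b$ in the plane and every selected error $h$ then satisfy
\begin{equation}\label{small}
|b|_G\le\sqrt\omega,\qquad |h|_2\le\tau,\qquad |h|_G\le\tau\sqrt\omega.
\end{equation}
In case (c), the last bound holds because $h$ lies in the plane.

Let $\Omega$ be the sum of the weights, and let $D=\tr(V^TGV)$. In cases (b) and (c), $D=\Omega>0$, and $\tr(V^TGVN)\ge0$ because $\sym N\succeq0$. In case (a), taking $\theta\le1/(2K)$ gives
\[
D\ge\tr G-\theta p\|G\|_2\ge\frac{p\|G\|_2}{2K}\ge\frac{\Omega}{2K},\qquad \tr(V^TGVN)\ge-C\theta p\|G\|_2.
\]
For small $\theta$, all three cases therefore give
\begin{equation}\label{pos}
\tr\{V^TGV(\gamma I+N)\}\ge c\,\Omega>0.
\end{equation}

\head{Step 3: The tuning parameters are small}. Fix a good plane. The optimality conditions of its problems are
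\[
BEb_i\pm\sigma'W^T\bet Tb_i=Gh_i^\pm+\lambda_i^\pm\mu_i^\pm,
\]
where $\mu_i^\pm$ is a subgradient of $|\cdot|_1$ at the selected solution. Their half-sum and half-difference have the form
\begin{equation}\label{kkt}
BEb_i=G\bar h_i+\bar g_i,\qquad \sigma'W^T\bet Tb_i=G\tilde h_i+\tilde g_i.
\end{equation}
The vectors $\bar h_i$ and $\tilde h_i$ satisfy (\ref{small}). Both $|\bar g_i|_\infty$ and $|\tilde g_i|_\infty$ are at most $\bar\lambda:=\max_i(\lambda_i^++\lambda_i^-)/2$.

A selected solution can fail to have the sign of $b_i$ in at most $5k\tau^2/B^2\le5k/64$ coordinates of the block. Hence, for $u\in\{v,v'\}$,
\[
|u^T(\mu_i^\pm-\sqrt k\,v)|\le\sqrt k/6\quad(i=1,2),\qquad |u^T(\mu_i^\pm-\sqrt k\,v')|\le\sqrt k/6\quad(i=3,4).
\]
Suppose that $\bar\lambda$ is attained at $i=1$. By (\ref{rel}) and (\ref{kkt}),
\[
G\bar h_1+\bar g_1=\tfrac54(G\bar h_3+\bar g_3)-\tfrac34(G\bar h_4+\bar g_4).
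\]
Multiplying by $v^T$ and using (\ref{small}) gives $\frac56\sqrt k\,\bar\lambda\le\frac13\sqrt k\,\bar\lambda+3\tau\omega$. The other values of $i$ are treated in the same way, with $v'$ in place of $v$ for $i=3,4$. Thus
\begin{equation}\label{lam}
\bar\lambda\le6\tau\omega/\sqrt k.
\end{equation}

\head{Step 4: The contradiction}. Since $|b_i|_1\le\sqrt k$, the second equation in (\ref{kkt}) and (\ref{lam}) give $\sigma'b_i^TW^T\bet Tb_i\le7\tau\omega$. Summing over the columns of $V$,
\begin{equation}\label{up}
\tr(V^TW^T\bet TV)\le C\tau\Omega/\sigma.
\end{equation}
Let $\bar H$ and $\bar\Gamma$ collect the vectors $\bar h$ and $\bar g$ that belong to the columns of $V$. By (\ref{cert}) and (\ref{kkt}), the left side of (\ref{up}) equals
\begin{equation}\label{split}
\tr\{V^TGV(\gamma I+N)\}+B^{-1}\tr\{V^T(G\bar H+\bar\Gamma)(\gamma I+N)\}.
\end{equation}
The rows of $N$ have norm at most $C\sqrt{n/p}$, and $|V^T\bar g|_2\le\sqrt p\,\bar\lambda$ for each column $\bar g$ of $\bar\Gamma$. Using (\ref{small}) and (\ref{lam}),
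\begin{align*}
|\tr\{V^TG\bar H(\gamma I+N)\}|&\le C\|G^{1/2}V\|_F\|G^{1/2}\bar H\|_F\le C\tau\Omega,\\
|\tr(V^T\bar\Gamma)|&\le C\tau\Omega,\\
|\tr(NV^T\bar\Gamma)|&\le\sum_j|N_{j\cdot}|_2\,|V^T\bar\Gamma_{\cdot j}|_2\le C\tau\Omega\sqrt{n/k}.
\end{align*}
Combine these bounds with (\ref{pos}) and (\ref{up}), and divide by $\Omega$. The result is
\[
c\le C\tau\left(\frac1\sigma+\frac1B\sqrt{\frac nk}\right).
\]
This is false if $\tau$ is a small enough multiple of $\min\{\sigma,B\sqrt{k/n}\}$, which proves (a)--(c).

For a residual criterion, $E=0$, so the second term of (\ref{split}) vanishes. The argument then needs only $\tau\le B/8$ and $\tau\le c\sigma$. $\square$

\subsection{Proposition 3.2}

I first record two standard facts.

\head{Lemma 6.4}: (i) Let $\Delta$ be a random symmetric $p\times p$ matrix with $\mathbb P(|v^T\Delta v|\ge s)\le2e^{-cns^2}$ for all unit $v$ and $s\in(0,1)$. For any constant $c'>0$, if $n\ge Ck_2\log\max(p,n)$ with $C$ large enough, then $|h^T\Delta h|\le c'|h|_2^2$ on $\mathbb C$ with probability $1-o(1)$.

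(ii) If $G\succeq0$ satisfies RE, $\lambda>0$ and $\lambda\ge2|W^Ty-G\beta^*|_\infty$, then every minimizer of (\ref{lasso}) satisfies $\mathcal L\le C\sqrt{k_2}\,\lambda$.

\head{Proof}. (i) A union bound over $1/4$-nets of the $2k_2$-sparse unit vectors gives $|v^T\Delta v|\le s$ for all such $v$, where $s$ is any small constant. Lemma 12 of Loh and Wainwright (2012) extends this to $|h^T\Delta h|\le27s(|h|_2^2+|h|_1^2/k_2)$ for all $h$.

(ii) As in Lemma 3.1 of Zhu (2013), optimality gives $|h|_G^2\le\lambda(3|h_J|_1-|h_{J^c}|_1)$ with $J=J(\beta^*)$. Thus $h\in\mathbb C$ and $c|h|_2^2\le|h|_G^2\le3\lambda\sqrt{k_2}|h|_2$. Also $\beta^*\in\mathbb C$, so $|\beta^*|_G\ge c|\beta^*|_2$. $\square$

\medskip
By Bernstein's inequality and Lemma 6.4(i), the matrices $X^TX/n$, $X^{*T}X^*/n$ and $\sym(X^{*T}X)/n$ satisfy RE with probability $1-o(1)$.

For (a), the vector $y-X^*\beta^*=\bet\beta^*+\epsilon$ is independent of $X^*$, and its entries are independent normal with standard deviation at most $C(\sigma+B)$. Lemma 6.4(ii) applies with $\lambda=C(\sigma+B)\sqrt{\log p/n}$.

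For (b), take $\lambda=\sigma/\sqrt{k_2}$. On the event $|\epsilon|_2^2\le2n\sigma^2$, optimality and the inequality $\epsilon^TXh\le|\epsilon|_2^2+|Xh|_2^2/4$ give
\[
\tfrac14|h|_G^2+\lambda|h|_1\le2\sigma^2+2\sigma|h|_2.
\]
If $|h|_2\ge\sigma$, then $h\in\mathbb C$ and RE gives $|h|_2\le C\sigma$. In either case the display gives $|h|_G\le C\sigma$.

For (c), take $\lambda=C\sigma\sqrt{\log p/n}$. Then $\beta^*$ is feasible with probability $1-o(1)$. It follows that $|h|_1\le2\sqrt{k_2}|h|_2$ and $c|h|_2^2\le h^TX^{*T}Xh/n\le2\lambda|h|_1$. $\square$

\subsection{Theorem 3.3}

This proof uses only the symmetry of $G$. Write $k=k_2$, $M=W^TX$ and $E=M-G$. Redefine
\[
\gamma=\frac{\tr\Sigma_\eta}{\tr\Sigma_X}\ge c,\qquad N=\frac{X^T\bet-\bet^TX}{\tr\Sigma_X}.
\]
Then $\bet=\gamma X+XN+\Delta$, where
\[
\Delta=\Big(I-\frac{XX^T}{\tr\Sigma_X}\Big)\bet+\Big(\frac{X\bet^T}{\tr\Sigma_X}-\gamma I\Big)X.
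\]
Consequently,
\begin{equation}\label{id}
\gamma p\bar\omega=\tr(W^T\bet)-\gamma\tr E-\tr(MN)-\tr(W^T\Delta).
\end{equation}

Let $J$ be a uniformly random set of size $k$, and let $v$ have independent entries $\pm k^{-1/2}$ on $J$ and zeros elsewhere. Write $\mathbb E_v$ for the average over $(J,v)$, so that $\mathbb E_vvv^T=I/p$. The entries of the two bracketed matrices in $\Delta$ are centered with variance at most $C/p$. The entries of $N$ are centered with fourth moment at most $Cn^2/p^4$. By Markov's inequality, with probability at least $3/4$,
\[
\|X\|_2\le C\sqrt p,\quad \|\Delta\|_F\le Cn,\quad \mathbb E_v(|Xv|_2^4+|\bet v|_2^4)\le Cn^2,\quad \mathbb E_v\|N_{JJ}\|_F^4\le Ck^4n^2/p^4.
\]

Attach to $v$ the two problems $\beta^*=Bv$, $\epsilon=\pm\kappa^{-1/2}\sigma\bet v$. Suppose that the event in the theorem, with error bound $\tau$, has probability above $1-\vartheta$ in every such problem. Call $v$ good if the event occurs in both of its problems. For small $\vartheta$, there is a realization on which the last display holds and at most a fraction $4\vartheta$ of the vectors $v$ are bad. In particular, (\ref{reg}) holds on it. For good $v$, the half-sum and half-difference of the two normal equations give
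\begin{equation}\label{ne}
|E_{JJ}v_J|_2\le C\bar\omega\tau/B,\qquad |W_J^T\bet v|_2\le C\bar\omega\tau/\sigma.
\end{equation}
For bad $v$, use H\"older's inequality with $\mathbb E_v|Wv|_2^2\le K^2\bar\omega^2/n$ and $|v^TGv|\le K\bar\omega$. Averaging $v^TW^T\bet v$ and $v^TEv$ then yields
\[
|\tr(W^T\bet)|+|\tr E|\le Cp\bar\omega\big(\tau/\sigma+\tau/B+\vartheta^{1/4}\big).
\]
Also, $|\tr(W^T\Delta)|\le Cp\bar\omega\sqrt{n/p}$.

It remains to bound $\tr(MN)$. Let $M^a=(M-M^T)/2$, which equals $(E-E^T)/2$. Since $N$ is antisymmetric,
\[
\tr(MN)=\frac{p(p-1)}{k(k-1)}\,\mathbb E_v\tr(M^a_{JJ}N_{JJ}).
\]
Given $J$, the variable $|E_{JJ}v_J|_2^2$ has mean $\|E_{JJ}\|_F^2/k$, and its second moment is at most three times the squared mean. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. So if at most $5\%$ of the sign patterns on $J$ are bad, (\ref{ne}) gives $\|M^a_{JJ}\|_F\le\|E_{JJ}\|_F\le C\sqrt k\,\bar\omega\tau/B$.

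The remaining supports form a fraction of at most $80\vartheta$. Moreover, $\|M^a\|_F\le\|W\|_F\|X\|_2$ implies $\mathbb E_v\|M^a_{JJ}\|_F^2\le C\bar\omega^2k^2/n$. H\"older's inequality now gives
\[
|\tr(MN)|\le C\,\frac{p^2}{k^2}\cdot\frac{k\sqrt n}{p}\Big(\frac{\sqrt k\,\bar\omega\tau}{B}+\vartheta^{1/4}\frac{k\bar\omega}{\sqrt n}\Big)=Cp\bar\omega\Big(\frac\tau B\sqrt{\frac nk}+\vartheta^{1/4}\Big).
\]
Substituting in (\ref{id}), we obtain $\gamma\le C(\tau/\rho+\vartheta^{1/4}+\sqrt{n/p})$. This is false when $\tau/\rho$, $\vartheta$ and $n/p$ are small enough. $\square$

\subsection{Theorem 3.4}

\textbf{Step 1: Reduction to finitely many correlations}. Fix a small constant $\theta$, below the lower bound on the $R_j$, and round each $R_j$ down to a multiple $R_j'$ of $\theta$. In (\ref{canon}), replace $\zeta_j$ by
\[
\zeta_j'=(R_j'/R_j)\zeta_j+\{1-(R_j'/R_j)^2\}^{1/2}o_j,
\]
where the $o_j$ are simulated independent standard normal variables. Then $(U^T\mathbf x)_j=R_j'\zeta_j'+S_j'\nu_j'$ with $S_j'=(1-R_j'^2)^{1/2}$, and the $\zeta_j',\nu_j'$ are again independent standard normal.

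The possible rounded values are $\bar R_1,\dots,\bar R_L\in(0,1)$, with $L\le1/\theta$. Add $\lceil\theta^2n\rceil$ independent simulated coordinates of the same form to each level. For $\theta$ small and $n$ large, the resulting level sizes satisfy
\begin{equation}\label{sizes}
cn\le p_l\le Cn,\qquad \sum_{l}p_l(1-\bar R_l)\le(1-\delta/2)n.
\end{equation}
Let $\bar X=(\bar X_1,\dots,\bar X_L)$ hold the variables $R'\zeta'+S'\nu'$, grouped by level, and let $\bar\bet$ hold the variables $S'\nu'$. Then $Xh=\bar X\bar h$, where $\bar h$ is $U^{-1}h$ reordered and padded with zeros. Since $\epsilon_i$ is uncorrelated with every $\zeta_j'$,
\begin{equation}\label{eps}
\epsilon=\bar\bet\alpha'+\xi',\qquad |\alpha'|_2\le C\sigma.
\end{equation}
Here $\xi'$ has independent normal entries of variance at most $\sigma^2$ and is independent of $(\bar X,\bar\bet)$. Put $H_l=\sym(\bar X_l\bar\bet_l^T)/n$. With probability $1-o(1)$, we have $\|\bar X\|_2+\|\bar\bet\|_2\le C\sqrt n$, and hence $\|H_l\|_2\le C$.

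\head{Step 2: A weight matrix}.

\head{Lemma 6.5}: Under (\ref{sizes}), there is a constant $a_0>0$ such that, with probability $1-o(1)$, some matrix $A$ satisfies $a_0I\preceq A\preceq I$ and $\tr(AH_l)=0$ for all $l$.

\head{Proof}. For a unit vector $t\in\mathbb R^L$, let $H(t)=\sum_lt_lH_l$. Let $n\psi(t)$ be the sum of the moduli of its negative eigenvalues. I first show that $\min_t\psi(t)\ge c$ with probability $1-o(1)$.

Consider a sequence with $p_l/n\to\phi_l>0$, and fix $t$. The matrix $H(t)$ is distributed as $n^{-1}\Xi D\Xi^T$, where $\Xi$ is standard Gaussian and $D$ is diagonal. The entries of $D$ are the two eigenvalues $\chi_{l,\pm}$ of $\Lambda(t_l,\bar R_l)$, each repeated $p_l$ times. At least one of them is negative, because $\det\Lambda(t_l,\bar R_l)<0$ when $t_l\ne0$.

The theorem of Marchenko and Pastur (1967), in the form of Silverstein and Bai (1995), allows $D$ to be indefinite. It states that the spectral distribution of $H(t)$ converges in probability to a law $F$ whose transform $m(z)=\int(x-z)^{-1}dF(x)$ satisfies
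\begin{equation}\label{mp}
1+zm(z)=\sum_l\phi_l\sum_\pm\frac{\chi_{l,\pm}m(z)}{1+\chi_{l,\pm}m(z)},\qquad \operatorname{Im}z>0.
\end{equation}
Suppose that $F$ is supported on $[0,\infty)$. Then $m$ extends continuously to $z<0$, where it is positive and increasing, with $m(-\infty)=0$. Equation (\ref{mp}) remains valid there as long as all its denominators are positive. As $z$ increases, no denominator can reach zero: the right side would tend to $-\infty$, while the left side lies in $[0,1]$. Since some $\chi_{l,\pm}$ is negative, $m$ is therefore bounded on $(-\infty,0)$. Lemma 6.1, applied to $\Lambda(m(z)t_l,\bar R_l)$, gives
\[
1+zm(z)\le\sum_l\phi_l(1-\bar R_l)\le1-\delta/2\qquad\text{for all }z<0.
\]
Letting $z\uparrow0$ yields a contradiction. Hence $\psi(t)$ converges in probability to a positive constant.

On the event $\max_l\|H_l\|_2\le C$, the function $\psi$ is $C$-Lipschitz. So $\min_t\psi(t)$ also converges in probability to a positive constant. Every sequence satisfying (\ref{sizes}) has a subsequence of the kind just considered. The medians of $\min_t\psi(t)$ are therefore eventually bounded below by a common constant $2c$, and so are all subsequential limits. This proves the claim uniformly.

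The compact convex set $\{(\tr(A_0H_l))_{l\le L}:0\preceq A_0\preceq I\}$ has support function $n\psi(-t)\ge cn$. It therefore contains the ball of radius $cn$ about the origin. Since $|\tr H_l|\le Cn$, for a small constant $a_0\le1/2$ there is such an $A_0$ with $\tr(A_0H_l)=-2a_0\tr H_l$ for all $l$. Take $A=a_0I+A_0/2$. $\square$

\head{Step 3: Rounding to a projection}. Let $A$ be the matrix of least Frobenius norm in Lemma 6.5, with $A=I$ if none exists. Write its spectral decomposition as $A=\sum_ia_iu_iu_i^T$. Draw independent Bernoulli variables $\iota_i$ with means $a_i$, and define
\[
P=\sum_i\iota_iu_iu_i^T.
\]
Apply Hoeffding's inequality to $\tr\{(P-A)H_l\}$ and $\tr\{(P-A)\bar X_l\bar X_l^T/n\}$. Together with $\|\bar X_l\|_F^2\ge3np_l/4$, this shows that, with probability $1-o(1)$,
\begin{equation}\label{traces}
|\tr(PH_l)|\le Cp_ls_n,\qquad \tr(\bar X_l^TP\bar X_l)/n\ge a_0p_l/2\qquad\text{for all }l.
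\end{equation}
Let $\mathcal G$ be the event on which (\ref{traces}), the conclusion of Lemma 6.5 and the norm bounds of Step 1 all hold.

\head{Step 4: From traces to individual moments}. Let $O$ be block diagonal, with independent Haar-distributed blocks in $SO(p_l)$. Replacing $(\bar X,\bar\bet)$ by $(\bar XO,\bar\bet O)$ preserves their joint law. It leaves the $H_l$, $A$, $P$ and $\mathcal G$ unchanged.

For a fixed matrix $Q$ and unit vectors $u,w$, the function $O\mapsto u^TO^TQOw$ is $2\|Q\|_2$-Lipschitz in the Frobenius norm. Its mean is $\sum_lp_l^{-1}\tr(Q_{ll})u_l^Tw_l$. A $1$-Lipschitz function on this product of groups deviates from its mean by $s$ with probability at most $2\exp(-cs^2\min_lp_l)$ (Meckes, 2019, Theorem 5.17). Hence, if $Q$ is any of $\bar X^TP\bar\bet/n$, $\bar X^TA\bar\bet/n$ and $\bar X^TP\bar X/n$,
\begin{equation}\label{haar}
\mathbb P\Big(\mathcal G\cap\Big\{\Big|u^TQw-\sum_l\frac{\tr Q_{ll}}{p_l}u_l^Tw_l\Big|\ge s\Big\}\Big)\le2e^{-cns^2}.
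\end{equation}
For the first choice, $\tr Q_{ll}=\tr(PH_l)$. Combine (\ref{eps}), (\ref{traces}) and (\ref{haar}) with a conditional normal tail bound for $\xi'$ and a union bound over the columns of $X$. With probability $1-o(1)$,
\begin{equation}\label{score}
|X^TP\epsilon/n|_\infty\le C\sigma s_n.
\end{equation}
For the third choice, (\ref{haar}) shows that $h^TGh=|PXh|_2^2/n$ concentrates around a quadratic form in $h$. By (\ref{traces}), that form is at least $a_0|\bar h|_2^2/2\ge c|h|_2^2$. Apply Lemma 6.4(i) to the difference of the two forms, set to zero off $\mathcal G$. It follows that $G$ satisfies RE. In particular, $G_{jj}\ge c$ for all $j$, while $\|G\|_2\le\|X\|_2^2/n\le C$.

Finally, $P^2=P$ gives $W^Ty-G\beta^*=X^TP\epsilon/n$. The theorem follows from (\ref{score}) and Lemma 6.4(ii). $\square$

\subsection{Theorem 3.6}

Each column of $\bet$ has a representation (\ref{eps}) with a constant in place of $\sigma$. Use the second choice of $Q$ in (\ref{haar}), whose block traces vanish, and take a union bound over $p^2$ pairs. As for (\ref{score}), the matrix $A$ of Section 6.5 then satisfies $|X^TA\bet/n|_\infty\le Cs_n$ with probability $1-o(1)$. This matrix is feasible in (\ref{sdp}).

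For every feasible $A'$, the Cauchy--Schwarz inequality gives $|X^TA'(\tilde X-X^*)/n|_\infty\le Cr_n$. Since $X-\tilde X=\bet-(\tilde X-X^*)$, the optimality of $\hat A$ implies $|X^T\hat A\bet/n|_\infty\le C(s_n+r_n)$. The vector $\xi$ in $\epsilon=\bet\alpha+\xi$ is independent of $(X,\hat A)$, so with probability $1-o(1)$,
\[
|X^T\hat A\epsilon/n|_\infty\le C\{|\alpha|_1(s_n+r_n)+\sigma s_n\}.
\]
The matrix $G=X^T\hat AX/n\succeq aX^TX/n$ satisfies RE. Lemma 6.4(ii) completes the proof. $\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Angrist, J., G. Imbens and A. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14.
\item Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.
\item Belloni, A., C. Hansen and W. Newey (2022). High-dimensional linear models with many endogenous variables. \emph{Journal of Econometrics} 228; arXiv:1712.08102.
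\item Belloni, A., M. Rosenbaum and A. Tsybakov (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. \emph{Journal of the Royal Statistical Society B} 79.
\item Bickel, P., G. Kur and B. Nadler (2018). Projection pursuit in high dimensions. \emph{Proceedings of the National Academy of Sciences} 115.
\item Caner, M. (2009). Lasso-type GMM estimator. \emph{Econometric Theory} 25.
\item \'Cevid, D., P. B\"uhlmann and N. Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. \emph{Journal of Machine Learning Research} 21.
\item Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.
\item Fan, J. and Y. Liao (2014). Endogeneity in high dimensions. \emph{Annals of Statistics} 42.
\item Gautier, E. and A. Tsybakov (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
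\item Gold, D., J. Lederer and J. Tao (2020). Inference for high-dimensional instrumental variables regression. \emph{Journal of Econometrics} 217; arXiv:1708.05499.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} 50.
\item Lin, W., R. Feng and H. Li (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. \emph{Journal of the American Statistical Association} 110.
\item Loh, P.-L. and M. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40.
\item Marchenko, V. and L. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} 1.
\item Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
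\item Montanari, A. and K. Zhou (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint.
\item Silverstein, J. and Z. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54.
\item Thrampoulidis, C., S. Oymak and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Conference on Learning Theory}.
\item Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.
\item Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. \emph{Journal of Econometrics} 202.
\end{list}

\end{document}
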